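# A Dichotomy for Approximate Answer Sets of Constraint-Free Fuzzy Programs with Continuous t-Norms and an Involutive Negator

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fuzzy answer set program can be solved by finding a model of its completion and its loop formulas. If the program has no constraints and its connectives are continuous, such a model always exists. We determine how hard it is to satisfy each of these formulas up to a fixed error $\varepsilon$. We treat every finite set of continuous t-norms together with one involutive negator, for constraint-free programs with at most one constant per rule body. There are two cases. If the degrees in a certain interval around the fixpoint of the negator can be rescaled so that all connectives are nonexpansive in the maximum norm, the problem is solvable in polynomial time for every fixed $\varepsilon>0$. Otherwise it is PPAD-hard for some fixed $\varepsilon>0$, even without loops. With the standard negator, the Łukasiewicz and product t-norms are hard, while the minimum, the Hamacher product and the Dombi t-norms are easy. The Schweizer–Sklar family changes from one case to the other at parameter $-1$.

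## 1 Introduction

Fuzzy answer set programming (FASP) applies the stable model semantics to programs whose atoms take degrees in $[0,1]$ (Van Nieuwenborgh et al. 2007). The modeller chooses t-norms to interpret conjunction and negators to interpret negation. Extending a theorem of Lin and Zhao (2004), Janssen et al. (2012) proved that the answer sets of a program are the models of a fuzzy theory, consisting of its completion and its loop formulas. Their aim was an efficient solver. They observed that the method for finding a model depends on the t-norms, and proposed mixed integer programming for the Łukasiewicz t-norm and a quadratically constrained variant for the product.

This raises the question of which t-norms admit an efficient solver. When programs may contain constraints, every choice leads to an NP-hard problem (Section 8). Without constraints, and with continuous connectives, an answer set always exists (Madrid and Ojeda-Aciego 2012). The existence proof is topological, however, and supplies no efficient algorithm.

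We answer the question for approximate model finding in constraint-free programs. An $\varepsilon$-answer set is an interpretation that violates no formula of the completion, and no loop formula, by more than $\varepsilon$. It need not be close to an exact answer set. Programs may mix finitely many continuous t-norms, use one involutive negator, and have at most one constant per body. Positive and negative recursion are unrestricted. The contributions are the following.

1. We define a *scale*, a change of coordinates that makes the connectives nonexpansive. If a scale exists, $\varepsilon$-answer sets can be found in polynomial time for every fixed $\varepsilon>0$. The algorithm generates no loop formulas and calls no satisfiability solver.
2. If no scale exists, the connectives can express arbitrarily sharp threshold functions on an interval. Finding an $\varepsilon$-answer set is then PPAD-hard for some fixed $\varepsilon>0$, and PPAD-complete if bodies have at most two literals.
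3. For the standard negator, we decide which case holds for the usual parametric families of t-norms. For the minimum and the Hamacher product, we give an algorithm that is also polynomial in $1/\varepsilon$.

Sections 2 and 3 give the background. Section 4 states the dichotomy and proves the underlying result about connectives. Sections 5 and 6 contain the algorithm and the hardness proof, and Section 7 treats concrete t-norms. Section 8 discusses the restrictions, Section 9 reviews related work, and Section 10 concludes.

## 2 Preliminaries

A **t-norm** is an increasing, commutative and associative operation $\mathcal T$ on $[0,1]$ with neutral element $1$. It satisfies $\mathcal T(x,y)\le\min(x,y)$. A number $c$ is **idempotent** if $\mathcal T(c,c)=c$. We use two standard facts about a continuous t-norm (Klement et al. 2000).

- **(F1)** If $c$ is idempotent and $x\le c\le y$, then $\mathcal T(x,y)=x$.
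- **(F2)** The non-idempotent numbers form disjoint open intervals, called **components**. For each component $(c,c')$ there is a continuous, strictly decreasing **generator** $g:[c,c']\to[0,\infty]$ with $g(c')=0$ such that $\mathcal T(x,y)=g^{-1}(\min(g(x)+g(y),g(c)))$ on $[c,c']^2$.

An **involutive negator** is a decreasing map $\mathcal N$ on $[0,1]$ with $\mathcal N\mathcal Nx=x$. It is continuous and has a unique fixpoint $e$. The **standard negator** is $1-x$.

A **signature** $\Sigma=(\mathbb T,\mathcal N)$ consists of a finite nonempty set of continuous t-norms and an involutive negator. A **term** is built from variables and constants in $[0,1]$ using $\mathbb T$, $\mathcal N$ and $\max$. We identify it with the continuous function it defines. We also write $\vee$ and $\wedge$ for maximum and minimum. The following are terms, where $p\le q$:
$$x\wedge y=\mathcal N(\mathcal Nx\vee\mathcal Ny),\qquad \operatorname{cl}_{p,q}(x)=p\vee(x\wedge q),\qquad \Delta(x)=\min_{\mathcal T\in\mathbb T}\mathcal T(x,x).$$

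PPAD is the class of total search problems introduced by Papadimitriou (1994). It contains the problem of finding $x$ with $\|x-F(x)\|_\infty\le\eta$, given a rational $\eta>0$ and a polynomial-time computable map $F:[0,1]^n\to[0,1]^n$ with a known Lipschitz constant (Etessami and Yannakakis 2010).

For hardness we use **Pure-Circuit**, which is PPAD-complete (Deligkas et al. 2022). An instance is a possibly cyclic circuit in which each node is an output of exactly one gate. One must assign $0$, $1$ or $*$ to the nodes so that all gates are satisfied:

- A NOR gate has two inputs and one output. If both inputs are $0$, the output is $1$. If some input is $1$, the output is $0$.
- A PURIFY gate has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.

## 3 Fuzzy Answer Set Programming

A **program** $P$ over $\Sigma$ is a finite set of rules
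$$r:\ a\gets\mathcal T(b_1,\dots,b_k),$$
where $a$ is an atom and $\mathcal T\in\mathbb T$. Each literal $b_i$ is an atom, a negated atom $\mathcal N(b)$, or a rational constant in $[0,1]$, and at most one of them is a constant. Heads are atoms, so there are no constraints.

We write $B(r)$ for the body of $r$, $P_a$ for the set of rules with head $a$, $\mathcal B_P$ for the set of atoms, and $|P|$ for the length of $P$. An **interpretation** is a map $I:\mathcal B_P\to[0,1]$. The immediate consequence operator is
$$\Pi_P(I)(a)=\max_{r\in P_a}I(B(r)),$$
where $\max\emptyset=0$. The **reduct** $P^I$ replaces each negated atom by its value in $I$. Let $\Gamma_P(I)$ be the least fixpoint of $\Pi_{P^I}$. Then $I$ is an **answer set** if $I=\Gamma_P(I)$.

**Lemma 1.** *Starting from the zero interpretation, $\Pi_{P^I}$ reaches $\Gamma_P(I)$ within $|\mathcal B_P|$ iterations. In particular, each coordinate of $\Gamma_P$ is a term.*

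*Proof.* The $k$th iterate assigns to $a$ the largest value of a derivation tree for $a$ with at most $k$ rules on each branch, or $0$ if there is none. As t-norms are bounded by the minimum, the value of a tree is at most that of any subtree. If an atom occurs twice on a branch, we can therefore replace the upper subtree by the lower one without loss. Hence branches with at most $|\mathcal B_P|$ rules suffice. ∎

Thus $\Gamma_P$ is continuous, and Brouwer's theorem gives an answer set.

The positive dependency graph has an edge from $a$ to $b$ if $b$ occurs unnegated in the body of a rule of $P_a$. A **loop** is a nonempty set $L$ of atoms such that, for all $a,b\in L$, there is a path of positive length from $a$ to $b$ inside $L$. The set $R^-_P(L)$ consists of the rules with head in $L$ and no unnegated body atom in $L$.

**Definition 1 ($\varepsilon$-answer set).** An interpretation $I$ is an **$\varepsilon$-answer set** of $P$ if
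$$|I(a)-\Pi_P(I)(a)|\le\varepsilon\quad\text{for every atom }a,\tag{1}$$
$$\max_{a\in L}I(a)\le\max_{r\in R^-_P(L)}I(B(r))+\varepsilon\quad\text{for every loop }L.\tag{2}$$

Equivalently, the formulas of the completion and the loop formulas all have degree at least $1-\varepsilon$ when written with the Łukasiewicz implicator. The theorem of Janssen et al. (2012) says that the $0$-answer sets are exactly the answer sets.

Let $\mathrm{FASP}(\Sigma,\varepsilon)$ be the problem of finding an $\varepsilon$-answer set of a given program over $\Sigma$. Degrees in the output are rational numbers or the symbol $e$.

**Example 1.** Consider the following program, with the standard negator:
$$a\gets\mathcal T(\mathcal N(b),c),\qquad a\gets b,\qquad b\gets a,\qquad c\gets\mathcal N(b).$$
The interpretation $\{a^1,b^1,c^0\}$ satisfies the completion but violates the formula of the loop $\{a,b\}$. The unique answer set is $\{a^x,b^x,c^{1-x}\}$, where $x=\mathcal T(1-x,1-x)$. For the product, $x=(3-\sqrt5)/2$. For the **Hamacher product**
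$$\mathcal T_h(x,y)=\frac{xy}{x+y-xy},\qquad\mathcal T_h(0,0)=0,$$
we obtain $x=\sqrt2-1$.

## 4 Scales and Switches

**Definition 2 (Core).** Let $\alpha$ be the largest number in $[0,e]$ that is idempotent for every $\mathcal T\in\mathbb T$. The **core** of $\Sigma$ is $K=[\alpha,\mathcal N\alpha]$. We put $K^\circ=(\alpha,\mathcal N\alpha)$, and write $x\sim y$ if $x=y$ or $x,y\in K$.

**Lemma 2.** *Every term preserves $\sim$.*

*Proof.* The negator maps $K$ onto $K$. Since $\sim$ is an equivalence relation, it suffices to vary one argument of each binary operation. Let $x$ range over $K$ and fix $s$. If $s<\alpha$, then $\mathcal T(x,s)=s$ by (F1), and otherwise $\mathcal T(x,s)\in[\alpha,x]\subseteq K$. If $s>\mathcal N\alpha$, then $x\vee s=s$, and otherwise $x\vee s\in K$. ∎

**Definition 3 (Scale).** Let $\varphi:K\to[-\infty,\infty]$ be strictly increasing and continuous on $K^\circ$, with $\varphi(\mathcal Nx)=-\varphi(x)$. For $x,y\in[0,1]$ put
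$$d(x,y)=\begin{cases}0&\text{if }x=y,\\ |\varphi(x)-\varphi(y)|&\text{if }x\ne y\text{ and }x,y\in K,\\ \infty&\text{otherwise.}\end{cases}$$
We call $\varphi$ a **scale** if every $\mathcal T\in\mathbb T$ is **nonexpansive**, meaning that
$$d(\mathcal T(x_1,x_2),\mathcal T(y_1,y_2))\le\max(d(x_1,y_1),d(x_2,y_2))\tag{3}$$
for all arguments in $[0,1]$.

The negator preserves $d$. The maximum satisfies (3) because $K$ is an interval and $\varphi$ is increasing. Hence a scale makes every term nonexpansive. If $K=\{e\}$, then $\varphi(e)=0$ is a scale.

**Example 2.** For the Hamacher product and the standard negator, $K=[0,1]$, and Section 7 shows that $\ln(x/(1-x))$ is a scale. In this coordinate, the map $x\mapsto\mathcal T_h(1-x,1-x)$ of Example 1 becomes the reflection $t\mapsto-t-\ln2$. For the product, the corresponding map has slope $1-\sqrt5<-1$ at its fixpoint, and no change of coordinates removes this expansion.

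We can now state the main result.

**Theorem 1 (Dichotomy).** *Let $\Sigma$ consist of finitely many continuous t-norms and one involutive negator. Consider constraint-free programs over $\Sigma$ with at most one constant per body.*

1. *If $\Sigma$ has a scale, then $\mathrm{FASP}(\Sigma,\varepsilon)$ is solvable in polynomial time for every fixed $\varepsilon>0$.*
2. *If $\Sigma$ has no scale, there is $\varepsilon_0>0$ such that $\mathrm{FASP}(\Sigma,\varepsilon)$ is PPAD-hard for every fixed $\varepsilon\in(0,\varepsilon_0]$. This holds even for programs without loops and with at most two literals per body. For each fixed bound $k\ge2$ on the length of bodies, the problem is PPAD-complete.*

The theorem follows from Propositions 2–4. To prepare for the second part, we show that a signature without a scale can amplify arbitrarily small differences.

For the next three lemmas assume $\alpha<e$. Let $\beta>e$ be the least common idempotent above $e$, and put
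$$J=(\alpha,\beta)\cap(\mathcal N\beta,\mathcal N\alpha).$$
This is an open interval containing $e$, and $\mathcal N(J)=J$. For $x,y\in(0,1)$, write $x\rightsquigarrow y$ if some unary term maps $x$ to $y$ and is strictly increasing near $x$. Such a term maps a neighbourhood of $x$ homeomorphically onto a neighbourhood of $y$. The relation $\rightsquigarrow$ is reflexive and transitive.

**Lemma 3.** *We have $x\rightsquigarrow y$ if $\alpha<y\le x<\beta$, and also if $\mathcal N\beta<x\le y<\mathcal N\alpha$. In particular, $x\rightsquigarrow y$ for all $x,y\in J$.*

*Proof.* First let $y<x$ lie in one component of some $\mathcal T\in\mathbb T$, with generator $g$. Choose $s$ with $g(s)=g(y)-g(x)$. Near $x$ we have $\mathcal T(z,s)=g^{-1}(g(z)+g(s))$, so $x\rightsquigarrow y$.

If $\alpha<y\le x<\beta$, the components of the t-norms cover $[y,x]$. By compactness, this interval can be divided into finitely many closed intervals that each lie in a component. Transitivity gives the first claim. The second follows by replacing a witnessing term $h$ by $\mathcal Nh\mathcal N$. ∎

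For $\alpha<p<e$ define
$$\tau_p=\{(f(p),f(\mathcal Np))\mid f\text{ is a unary term}\}.$$
Constant terms show that $\tau_p$ is reflexive, and replacing $f$ by $f\mathcal N$ shows that it is symmetric. It is preserved by all terms and, by Lemma 2, contained in $\sim$. It is also **convex**: if $(x,y)\in\tau_p$ and $x\le x'\le y'\le y$, then applying $\operatorname{cl}_{x',y'}$ gives $(x',y')\in\tau_p$. Consequently $\tau_{p'}\subseteq\tau_p$ for $p<p'<e$.

We distinguish cases according to the following condition:
$$\text{there is }w<e\text{ such that }(w,\mathcal Nw)\in\tau_p\text{ for all }p\in(\alpha,e).\tag{4}$$

**Lemma 4.** *If (4) fails, then $J=K^\circ$, and $\sup\{|x-y|:(x,y)\in\tau_p\}\to0$ as $p\uparrow e$.*

*Proof.* Suppose $\beta<\mathcal N\alpha$. By Lemma 3, some term $h$ witnesses $e\rightsquigarrow\beta$. For $p$ close to $e$ we have $\alpha<h(p)<\beta<h(\mathcal Np)$. The iterates $\Delta^k(h(p))$ decrease to a common idempotent in $[\alpha,\beta)$, which must be $\alpha$. The iterates $\Delta^k(h(\mathcal Np))$ remain at least $\beta$. By convexity, (4) then holds for any $w\in J$ below $e$, a contradiction. Hence $\beta\ge\mathcal N\alpha$ and $J=K^\circ$.

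Now suppose that the supremum does not tend to $0$. Then there are $p_k\uparrow e$ and $(x_k,y_k)\in\tau_{p_k}$ with $y_k-x_k$ bounded below by a positive number. These pairs lie in $K^2$. After passing to a subsequence, all intervals $[x_k,y_k]$ contain one nondegenerate interval $V\subseteq K^\circ$.

Apply Lemma 3 to an interior point of $V$ and to $e$. We obtain a term that maps two points of $V$ to $w$ and $\mathcal Nw$, for some $w<e$. Thus $(w,\mathcal Nw)\in\tau_{p_k}$ for all $k$, which again gives (4). ∎

**Lemma 5.** *If (4) fails, then $\Sigma$ has a scale.*

*Proof.* Let $d_p(x,y)$ be the least number of $\tau_p$-steps from $x$ to $y$, or $\infty$ if there is no such path. Every term is nonexpansive for $d_p$: pad the paths for its arguments to equal length and apply the term along them. For $x\le y\le z$ we have
$$d_p(x,z)\le d_p(x,y)+d_p(y,z)\le d_p(x,z)+1.\tag{5}$$
For the second inequality, take a shortest path from $x$ to $z$ and use convexity to split a step that crosses $y$.

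We next compare distances in different parts of the core. For $v<v'$ and $x<y$ in $K^\circ$, there is a constant $C$, independent of $p$, such that
$$d_p(x,y)\le C\,d_p(v,v').\tag{6}$$
Indeed, by Lemmas 3 and 4, each point of $[x,y]$ has a neighbourhood contained in the image of $[v,v']$ under some term. Any two points of $[v,v']$ are at distance at most $d_p(v,v')$, since the terms $\operatorname{cl}$ are nonexpansive. The same bound therefore holds within each of these neighbourhoods. Compactness and the triangle inequality give (6).

Taking $[v,v']=[p,\mathcal Np]$ in (6) shows that $d_p$ is finite on $K^\circ$. Fix $v_0\in(\alpha,e)$ and put $M_p=d_p(v_0,\mathcal Nv_0)$. By Lemma 4, $M_p\to\infty$ as $p\uparrow e$. Choose $p_k\uparrow e$ and define
$$d(x,y)=\lim_k\frac{d_{p_k}(x,y)}{M_{p_k}}\in[0,\infty],$$
taking all limits along one nonprincipal ultrafilter.

Every term is nonexpansive for $d$, and $d(x,y)=\infty$ unless $x\sim y$. By (5), $d(x,z)=d(x,y)+d(y,z)$ whenever $x\le y\le z$. By (6), applied in both directions, $0<d(x,y)<\infty$ for distinct $x,y\in K^\circ$.

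For $x\in K$, let $\varphi(x)=d(e,x)$ if $x\ge e$, and $\varphi(x)=-d(e,x)$ otherwise. Then $\varphi$ is strictly increasing, and $d$ is the distance that Definition 3 associates with it. The negator is a nonexpansive involution, hence an isometry, so $\varphi(\mathcal Nx)=-\varphi(x)$.

It remains to prove continuity on $K^\circ$. Let $j(x)=\varphi(x+)-\varphi(x-)$ be the jump at $x$. If $x\rightsquigarrow y$, nonexpansiveness of the witnessing term gives $j(y)\le j(x)$. So $j$ is constant on $K^\circ$. An increasing real function has only countably many jumps, and therefore $j=0$. ∎

**Proposition 1 (Switches).** *If $\Sigma$ has no scale, there is $w<e$ with the following property. For all $w\le s<t\le\mathcal Nw$, some unary term $\sigma_{s,t}$ satisfies*
$$\sigma_{s,t}(x)=w\ \text{ for }x\le s,\qquad\sigma_{s,t}(x)=\mathcal Nw\ \text{ for }x\ge t.$$

*Proof.* We have $\alpha<e$, since a one-point core has a scale. By Lemma 5, condition (4) holds. By convexity we may increase $w$ so that $[w,\mathcal Nw]\subseteq J$.

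Given $s<t$, apply Lemma 3 to a point of $(s,t)$ and to $e$. This gives a term $h$, points $s\le s'<t'\le t$, and $p\in(\alpha,e)$ with $h(s')=p$ and $h(t')=\mathcal Np$. By (4), some term $f$ maps $p$ to $w$ and $\mathcal Np$ to $\mathcal Nw$. Take $\sigma_{s,t}=f\circ h\circ\operatorname{cl}_{s',t'}$. ∎

## 5 Solving Programs with a Scale

Fix a scale $\varphi$ and $\varepsilon>0$. The algorithm maintains a lower and an upper bound for each atom on a finite grid. It alternates between propagating the bounds and shortening the widest intervals. For interpretations we write $d(X,Y)=\max_a d(X(a),Y(a))$.

Choose $0<\eta\le\varepsilon/8$ such that changing one argument of any $\mathcal T\in\mathbb T$ by at most $2\eta$ changes its value by at most $\varepsilon/2$.

If $K=\{e\}$, put $m=0$, $\delta=1$ and $z_0=e$. Otherwise choose $m\ge1$ and $\delta>0$ so that the points
$$z_j=\varphi^{-1}(j\delta)\in K^\circ,\qquad -m\le j\le m,$$
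divide $K$ into intervals of length at most $\eta$. To do this, first choose $z_m$ close to $\mathcal N\alpha$, and then take $\delta=\varphi(z_m)/m$ with $m$ large. Note that $\mathcal Nz_j=z_{-j}$.

Add rational points outside $K$, including $0$ and $1$ if they lie outside $K$, that divide the rest of $[0,1]$ into intervals of length at most $\eta$. Let $D$ be the resulting finite set. Define $\rho:[0,1]\to D$ by rounding down below $K$ and up above $K$. Within $K$, round up to the next $z_j$, or to $z_m$ if there is none.

The map $\rho$ is increasing, fixes $D$, and moves no point by more than $\eta$. On $K$, the index of $\rho(x)$ is $\lceil\varphi(x)/\delta\rceil$ truncated to $[-m,m]$. Hence, for every integer $k\ge0$,
$$d(x,y)\le k\delta\ \Longrightarrow\ d(\rho(x),\rho(y))\le k\delta.\tag{7}$$

Given $P$, replace each constant by a point of $D$ within $2\eta$ of it. Fixed rational approximations of $D$ suffice for this. Let $B_r(X,Y)$ be the value of the modified body of $r$, with unnegated atoms evaluated in $X$ and negated atoms in $Y$. Since a body has at most one constant,
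$$|B_r(I,I)-I(B(r))|\le\varepsilon/2.\tag{8}$$
For a $D$-valued interpretation $Y$, let $G(Y)$ be the least $D$-valued solution $X$ of
$$X(a)=\rho\Big(\max_{r\in P_a}B_r(X,Y)\Big),\qquad a\in\mathcal B_P.\tag{9}$$
Iterating (9) from the constant interpretation $\rho(0)=\min D$ reaches $G(Y)$ within $|D||\mathcal B_P|$ steps.

**Lemma 6.** *The map $G$ is decreasing and computable in polynomial time. Moreover:*

1. *If $d(Y,Y')\le k\delta$ for an integer $k\ge0$, then $d(G(Y),G(Y'))\le k\delta$.*
2. *$G(Y\vee z_m)\ge G(Y)\wedge z_{-m}$ and $G(Y\wedge z_{-m})\le G(Y)\vee z_m$.*

*Proof.* Each $B_r$ increases in $X$ and decreases in $Y$, so $G$ is decreasing.

For a given t-norm, the rounded value of a body depends only on how often each element of $D\cup\mathcal N(D)$ occurs in it. For $z\in D$, the vectors of multiplicities that give a rounded value at most $z$ form an upward closed set. By Dickson's lemma, this set has finitely many minimal elements. A finite table, independent of $P$, therefore suffices to evaluate (9).

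Claim 1 follows by induction on the iterates of (9), using (7) and the nonexpansiveness of terms.

For claim 2, observe that $\mathcal N(y\vee z_m)=\mathcal Ny\wedge z_{-m}$ and $\mathcal N(y\wedge z_{-m})=\mathcal Ny\vee z_m$. We again use induction on the iterates, for which it suffices to compare two argument lists $x,x'$ of one body.

Suppose $x_i'\ge x_i\wedge z_{-m}$ for all $i$. By (F1), taking the minimum with $\alpha$ commutes with $\mathcal T$, so $\mathcal T(x')\ge\mathcal T(x)\wedge\alpha$. Since $\rho(\alpha)=z_{-m}$, we get $\rho\mathcal T(x')\ge\rho\mathcal T(x)\wedge z_{-m}$.

Suppose instead that $x_i'\le x_i\vee z_m$ for all $i$. Then either $x'\le x$, or some $x_i'\le z_m$ and thus $\mathcal T(x')\le z_m$. In both cases $\rho\mathcal T(x')\le\rho\mathcal T(x)\vee z_m$. ∎

Call a pair $\ell\le u$ of $D$-valued interpretations **invariant** if $\ell\le G(u)$ and $G(\ell)\le u$. Call it **tight** if both are equalities. If $(\ell,u)$ is invariant, then $(G(u),G(\ell))$ is invariant and lies within the same bounds. Repeating this replacement reaches a tight pair within $|D||\mathcal B_P|$ steps. We call this process *tightening*.

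The algorithm is as follows.

1. Tighten $(\min D,\max D)$, obtaining $(\ell,u)$.
2. Replace $(\ell,u)$ by $\big(\ell\vee(u\wedge z_{-m}),\ u\wedge(\ell\vee z_m)\big)$ and tighten.
3. While $d(\ell,u)=k\delta$ with $k\ge2$, move both bounds one grid point inward for every atom $a$ with $d(\ell(a),u(a))=k\delta$, and tighten.
4. Return $\ell$. If $m\ge1$, first replace each $z_j$ by a fixed rational $\tilde z_j$ with $d(z_j,\tilde z_j)\le\delta$ and $|z_j-\tilde z_j|\le\eta$.

**Proposition 2.** *The algorithm returns an $\varepsilon$-answer set in polynomial time.*

*Proof.* Let $(\ell',u')$ be the pair formed in step 2. Since $u'\le u$ and $u'\le\ell\vee z_m$, Lemma 6 gives
$$G(u')\ge G(u)\vee G(\ell\vee z_m)\ge\ell\vee(u\wedge z_{-m})=\ell'.$$
Likewise $G(\ell')\le G(\ell)\wedge G(u\wedge z_{-m})\le u'$. The numbers $\ell'(a)$ and $u'(a)$ are the images of $z_{-m}$ and $z_m$ under $\operatorname{cl}_{\ell(a),u(a)}$. Hence the pair is invariant and $d(\ell',u')\le2m\delta$.

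In step 3, the new bounds describe exactly the set of $D$-valued $Y$ with
$$\ell\le Y\le u,\qquad d(Y,\ell)\le(k-1)\delta,\qquad d(Y,u)\le(k-1)\delta.$$
This set is nonempty because $k\ge2$. The map $G$ is decreasing, exchanges $\ell$ and $u$, and satisfies Lemma 6(1), so it maps the set into itself. The new pair is thus invariant, and its width is at most $(k-1)\delta$. After at most $2m$ rounds we have a tight pair with $d(\ell,u)\le\delta$. The running time is therefore polynomial.

Let $I$ be the output, and put $v_r=\rho(B_r(\ell,u))$. We have $\|I-\ell\|_\infty\le\eta$, $d(I,\ell)\le\delta$ and $d(I,u)\le2\delta$. By (7), the points $\rho(B_r(I,I))$ and $v_r$ are equal or at most two steps apart in the core grid. Together with (8), this gives
$$|v_r-I(B(r))|\le3\eta+\varepsilon/2.\tag{10}$$
As $\ell=G(u)$, we have $\ell(a)=\max_{r\in P_a}v_r$ if $P_a\ne\emptyset$, and $\ell(a)=\rho(0)\le\eta$ otherwise. Condition (1) follows because $4\eta+\varepsilon/2\le\varepsilon$.

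Finally, let $L$ be a loop and $t=\max_{a\in L}\ell(a)$. If $t=\rho(0)$, then $I\le2\eta$ on $L$ and (2) holds. Otherwise, in the iteration that computes $G(u)$, let $X$ be the last iterate in which all atoms of $L$ are below $t$. Some rule $r$ with head in $L$ satisfies $\rho(B_r(X,u))=t$. Each unnegated body atom $b$ of $r$ has
$$X(b)=\rho(X(b))\ge\rho(B_r(X,u))=t,$$
so $b\notin L$. Thus $r\in R^-_P(L)$. Since $X\le\ell$, we have $v_r\ge t$, and (10) gives (2). ∎

## 6 Hardness without a Scale

**Proposition 3.** *If $\Sigma$ has no scale, there is $\varepsilon_0>0$ for which finding an interpretation that satisfies (1) with error $\varepsilon_0$ is PPAD-hard. This holds for programs with at most two literals per body and no unnegated body atoms.*

*Proof.* Take $w$ from Proposition 1 and fix rationals $w<t_0<t_1<t_2<\mathcal Nw$. Decode a degree as $0$ if it is at most $t_0$, as $1$ if it is at least $t_2$, and as $*$ otherwise. Put $\gamma=\min(t_0-w,\mathcal Nw-t_2)$.

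Given a Pure-Circuit instance, introduce an atom for each node. To the output of a NOR gate with inputs $x,y$, assign the term
$$\mathcal N\big(\sigma_{t_0,t_2}(x\vee y)\big).$$
To the outputs of a PURIFY gate with input $x$, assign $\sigma_{t_0,t_1}(x)$ and $\sigma_{t_1,t_2}(x)$.

Suppose the degree of every node is within $\gamma$ of its term. The NOR term equals $\mathcal Nw$ if both inputs decode to $0$, and $w$ if one decodes to $1$. The PURIFY terms both equal $w$ if $x\le t_0$, and both equal $\mathcal Nw$ if $x\ge t_2$. For an arbitrary $x$, either $x\ge t_1$ and the first equals $\mathcal Nw$, or $x\le t_1$ and the second equals $w$. Hence the decoded assignment satisfies all gates.

It remains to enforce this accuracy by rules. Approximate the constants in the three terms by rationals, changing each term by at most $\gamma/2$. Give each occurrence of a proper subterm a fresh atom, and use the atom of the node for the whole term. A maximum is expressed by two rules with the same head. A constant, variable, negation or t-norm is expressed by one rule. Then replace every unnegated body atom $b$ by $\mathcal N(\bar b)$, where $\bar b$ is a new atom with the rule $\bar b\gets\mathcal N(b)$.

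Each node is now computed from the inputs of its gate by one of three fixed acyclic sets of rules. By uniform continuity, there is $\varepsilon_0>0$, depending only on $\Sigma$, such that an error of at most $\varepsilon_0$ at each atom changes the result by at most $\gamma/2$. Every interpretation satisfying (1) with this error therefore decodes to a solution. The program has size linear in the number of gates. ∎

These programs have no loops and satisfy $\Gamma_P=\Pi_P$. So it is also PPAD-hard to find $I$ with $\|I-\Gamma_P(I)\|_\infty\le\varepsilon_0$.

**Proposition 4.** *For every fixed $\Sigma$, $\varepsilon>0$ and $k$, the restriction of $\mathrm{FASP}(\Sigma,\varepsilon)$ to bodies of length at most $k$ is in PPAD.*

*Proof.* Fix a rational $0<\eta\le\varepsilon/5$. Treating constants as arguments, there are finitely many body functions. Approximate each within $\eta$ by a polynomial with rational coefficients. Let $\tilde\Pi$ be the resulting approximation of $\Pi_P$, and let $F(I)$ be $\tilde\Pi(I)-3\eta$ truncated to $[0,1]$. The Lipschitz constant of $F$ is bounded independently of $P$, so finding $I$ with $\|I-F(I)\|_\infty\le\eta$ is in PPAD.

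For such an $I$,
$$\Pi_P(I)(a)-5\eta\le I(a)\le\max(\eta,\Pi_P(I)(a)-\eta).$$
This gives (1). For (2), let $a$ have the largest degree in a loop $L$. If $I(a)\le\eta$, there is nothing to prove. Otherwise some $r\in P_a$ has $I(B(r))>I(a)$. All unnegated body atoms of $r$ then have degree above $I(a)$, so $r\in R^-_P(L)$ and (2) holds. ∎

This completes the proof of Theorem 1.

## 7 Example: The Standard Families of t-Norms

In this section $\mathcal Nx=1-x$, and $\psi(x)=\ln(x/(1-x))$ denotes the log-odds, with $\psi(0)=-\infty$ and $\psi(1)=\infty$. We give one test for each side of the dichotomy.

**Lemma 7.** *A signature has no scale in either of the following cases.*

1. *Some unary term satisfies $f(p)<p<q<f(q)$ for some $p,q\in K^\circ$.*
2. *$K=[0,1]$, and $\Delta$ has finite one-sided derivatives at $0$ and $1$ with $\Delta'(0)\Delta'(1)<1$.*

*Proof.* In the first case, $d(f(p),f(q))>d(p,q)$ for every candidate $\varphi$. In the second, $f=\mathcal N\Delta\mathcal N\Delta$ fixes $0$ and $1$ and has derivative $\Delta'(0)\Delta'(1)$ at both. The first case then applies with small $p>0$ and $q=1-p$. ∎

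**Lemma 8.** *Let $\mathcal T$ have the single component $(0,1)$, with a generator $g$ that is continuously differentiable there and satisfies $g(0)=\infty$. If*
$$\kappa(x)=-x(1-x)\,g'(x)/g(x)$$
*is positive and nonincreasing, then $\mathcal T$ is nonexpansive for $\psi$.*

*Proof.* Let $x,y\in(0,1)$ and $z=\mathcal T(x,y)$, so that $g(z)=g(x)+g(y)$. The derivative of $g$ with respect to $\psi$ is $-\kappa g$. The partial derivatives of $\psi(z)$ with respect to $\psi(x)$ and $\psi(y)$ are therefore positive, with sum
$$\frac{\kappa(x)g(x)+\kappa(y)g(y)}{\kappa(z)g(z)}.$$
This is at most $1$ because $z\le x,y$, which proves (3) for arguments in $(0,1)$. The arguments $0$ and $1$ are at finite distance only from themselves, and are covered by $\mathcal T(x,0)=0$ and $\mathcal T(x,1)=x$. ∎

**Proposition 5.** *For the standard negator and a single t-norm from the table below, a scale exists exactly as indicated.*

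| t-norm | $\mathcal T(x,y)$ | Has a scale |
|---|---|---|
| Minimum | $\min(x,y)$ | yes |
| Łukasiewicz | $\max(0,x+y-1)$ | no |
| Product | $xy$ | no |
| Frank, $\lambda>0$, $\lambda\ne1$ | $\log_\lambda\big(1+\frac{(\lambda^x-1)(\lambda^y-1)}{\lambda-1}\big)$ | no |
| Yager, $\lambda>0$ | generated by $(1-x)^\lambda$ | no |
| Aczél–Alsina, $\lambda>0$ | generated by $(-\ln x)^\lambda$ | no |
| Dombi, $\lambda>0$ | generated by $((1-x)/x)^\lambda$ | yes |
| Hamacher, $\lambda\ge0$ | $\frac{xy}{\lambda+(1-\lambda)(x+y-xy)}$ | iff $\lambda=0$ |
| Schweizer–Sklar, $\lambda\ne0$ | $\max(0,x^\lambda+y^\lambda-1)^{1/\lambda}$ | iff $\lambda\le-1$ |

*All parameters are finite. Every finite set of the t-norms listed as having a scale has a common scale.*

*Proof.* The minimum has the core $\{1/2\}$, and it is also nonexpansive for $\psi$. All other t-norms in the table have the core $[0,1]$.

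For the Dombi t-norms, $\kappa=\lambda$. These include the Hamacher product, whose generator is $(1-x)/x$. For Schweizer–Sklar with $\mu=-\lambda\ge1$, the generator is $x^{-\mu}-1$, and
$$\kappa(x)=\mu\,\frac{1-x}{1-x^\mu}.$$
This is nonincreasing because $x^\mu$ is convex. By Lemma 8, $\psi$ is a common scale for all these t-norms.

For Schweizer–Sklar with $-1<\lambda<0$, we have $\Delta'(0)=2^{1/\lambda}<1/2$ and $\Delta'(1)=2$. In every remaining case, $\Delta'(0)=0$ and $\Delta'(1)$ is finite. Lemma 7(2) applies. ∎

**Example 3.** For $0\le c<1$, let $\mathcal T(x,y)=\max(c,x+y-1)$ on $[c,1]^2$, and $\min(x,y)$ elsewhere. This t-norm has a scale exactly when $c\ge1/3$.

For $c\ge1/2$ the core is a point. For $1/3\le c<1/2$ we have $K=[c,1-c]$, and $\mathcal T$ is constant on $K^2$ and 1-Lipschitz in each argument, so $x-1/2$ is a scale. For $c<1/3$, choose $x_0\in((1+c)/2,1-c)$. The term $\mathcal N\mathcal T(\mathcal N\mathcal T(x,x),x_0)$ equals $2x-x_0$ near $x_0$, and Lemma 7(1) applies.

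**Example 4.** Two easy t-norms can be hard together. The t-norm given by $\max(0,x+y-1/2)$ on $[0,1/2]^2$ and by the minimum elsewhere has a one-point core. Combining it with the Hamacher product gives $K=[0,1]$, $\Delta'(0)=0$ and $\Delta'(1)=2$, so the combination has no scale.

For the log-odds scale, damped iteration gives an explicit dependence on $\varepsilon$.

**Proposition 6.** *Suppose that $\mathcal N$ is the standard negator and every t-norm in $\mathbb T$ is nonexpansive for $\psi$. For $0<\varepsilon\le1/2$, an interpretation with $\|I-\Gamma_P(I)\|_\infty\le\varepsilon$ can be found using $O(\varepsilon^{-1}\log^2(1/\varepsilon))$ evaluations of $\Gamma_P$, independently of the size of $P$.*

*If $\mathbb T\subseteq\{\min,\mathcal T_h\}$, such an interpretation, and also an $\varepsilon$-answer set, can be found in time polynomial in $|P|$ and $1/\varepsilon$.*

*Proof.* Put $R=\lceil\ln(4/\varepsilon)\rceil$ and $\theta=\varepsilon/R$. Let $H(t)$ be $\psi(\Gamma_P(\psi^{-1}(t)))$, truncated coordinatewise to $[-R,R]$. By Lemma 1, $H$ is nonexpansive in the maximum norm. Iterate
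$$t_0=0,\qquad t_{k+1}=(1-\theta)H(t_k).$$
Then $\|t_{k+1}-t_k\|_\infty\le(1-\theta)^kR$. For $k=\lceil\theta^{-1}\ln(R/\varepsilon)\rceil$ we get
$$\|t_k-H(t_k)\|_\infty\le\varepsilon+\theta R=2\varepsilon.$$
The map $\psi^{-1}$ is $1/4$-Lipschitz, and truncation changes a degree by at most $\exp(-R)\le\varepsilon/4$. Hence $I=\psi^{-1}(t_k)$ satisfies $\|I-\Gamma_P(I)\|_\infty\le3\varepsilon/4$.

An error of $\xi$ in each step changes $t_k$ by at most $\xi/\theta$, so accuracy polynomial in $\varepsilon$ suffices. The minimum and $\mathcal T_h$ are 1-Lipschitz in each argument, so each body is $|P|$-Lipschitz in the maximum norm. By Lemma 1, we can therefore evaluate $\Gamma_P$ to the required accuracy using numbers of $O(|P|\log|P|+\log(1/\varepsilon))$ bits.

Finally, $\Gamma_P(I)$ is the answer set of $P^I$, so it satisfies (1) and (2) exactly for that program. By the Lipschitz bound, $\|I-\Gamma_P(I)\|_\infty\le\varepsilon/(|P|+1)$ implies that $I$ is an $\varepsilon$-answer set of $P$. ∎

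## 8 Discussion

Constraints remove the distinction between signatures. Given a CNF formula, use $x\gets\mathcal N(\bar x)$ and $\bar x\gets\mathcal N(x)$ for each variable. For each clause $C$, add a rule $a_C\gets l$ for each of its literals $l$, and the constraint $0\gets\mathcal N(a_C)$. The constraint requires some literal of $C$ to have degree $1$, and complementary literals cannot both have that degree. An answer set therefore exists exactly when the formula is satisfiable, whichever t-norms are available.

The positive results bound the violation of formulas, not the distance to an exact answer set. The latter is a different problem even for the Hamacher product. In the coordinate $(1-x)/x$, this t-norm is addition and the standard negator is the reciprocal. Terms can thus express minimum, maximum and average, and hence the value equations of simple stochastic games (Condon 1992). We make no claim about that form of approximation.

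The hardness result does apply to exact answer sets, since they satisfy (1). For the Łukasiewicz t-norm with the standard negator, exact computation is in fact PPAD-complete. By Lemma 1, $\Gamma_P$ has a polynomial-size circuit over $+$, $-$, $\max$ and rational constants, and finding an exact fixpoint of such a map is in PPAD (Etessami and Yannakakis 2010).

Theorem 1 assumes neither smoothness nor computability of the connectives. For this reason, the algorithm of Section 5 contains a finite table that depends on $\Sigma$ and $\varepsilon$. We give no general procedure for constructing it. Proposition 6 needs no such table.

## 9 Related Work

The closest work on the complexity of FASP is that of Blondeel et al. (2014) and Alviano and Peñaloza (2015), who study decision problems for Łukasiewicz and Gödel connectives. Solvers have been based on finite sets of truth degrees (Mushthofa et al. 2014) and on satisfiability modulo theories (Alviano and Peñaloza 2015). Madrid and Ojeda-Aciego (2012) established existence of answer sets for continuous connectives. We know of no earlier classification of the associated search problem over all continuous t-norms.

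PPAD-hardness at constant error was proved for generalized circuits by Rubinstein (2018). Filos-Ratsikas et al. (2023) showed that truncated addition and complementation suffice as gates, which essentially gives the Łukasiewicz case of Proposition 3. Implementing Pure-Circuit gates by thresholds follows Deligkas et al. (2022), and amplification by alternating conjunctions and disjunctions goes back to Moore and Shannon (1956). The new step is Proposition 1, which obtains thresholds from the mere absence of a scale.

Tightening is the alternating fixpoint construction of Van Gelder (1993); see Loyer and Straccia (2003) for a many-valued well-founded semantics. The case of a one-point core is a fuzzy counterpart of the fact that the well-founded model is a three-valued stable model (Przymusinski 1990). Step 3 of the algorithm is a discrete form of the shrinking argument in Kirk's fixpoint theorem (Kirk 1965). The normalized counting in Lemma 5 is modelled on the construction of Haar measure, and the damping in Proposition 6 is a standard method for nonexpansive maps.

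## 10 Conclusion

For constraint-free programs over finitely many continuous t-norms and one involutive negator, with at most one constant per body, a single property of the connectives determines the complexity of approximate model finding. If they have a scale, the completion and all loop formulas can be satisfied to any fixed accuracy in polynomial time. If they do not, the problem is PPAD-hard at some fixed accuracy, already without loops. With the standard negator, the Łukasiewicz and product t-norms lie on the hard side, while the Hamacher product and the Dombi t-norms are strict t-norms on the easy side. Signatures with several negators, or with a continuous negator that is not involutive, remain to be classified.
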